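# Extracting Polynomial Multi-Features on the Sphere with No Regularity of the Outer Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep convolutional neural networks (DCNNs) approximate functions $f(P_1,\dots,P_{d^*})$ with polynomial features at rates governed by $d^*$ instead of the input dimension $d$. The known constructions need a Hölder continuous outer function $f$, and they use the features to set the weights. We remove both requirements for approximation in $L_2$, with features of any fixed degree $q$ and a bounded target $g$ in a Sobolev ball on $\mathbb S^{d-1}$. First, at the cost of an error $\epsilon$, any bounded measurable outer function can be replaced by a Lipschitz function of $\mathrm{poly}(d^*)$ features of degree at most $q$. The bounds are polynomial in $d^*/\epsilon$ and independent of $d$ and of the original features. Second, a polynomial-time randomized algorithm reads $d^q\,\mathrm{poly}(d^*/\epsilon)$ values of $g$, at points of its choice, and returns a space of polynomials of dimension $\mathrm{poly}(d^*/\epsilon)$. For every bounded measurable $f$, this one space contains $d^*$ features that are optimal up to $\epsilon$. The exponent $q$ of $d$ is the best possible. As a consequence, DCNNs built from values of $g$ compete with the best multi-feature approximation of $g$, at a rate whose exponent does not depend on $d$.

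**Keywords:** feature extraction; composite functions; curse of dimensionality; convolutional neural networks; Sobolev space; Wiener chaos

**MSC:** 41A63, 41A25, 68Q32, 68T07

## 1. Introduction

DCNNs with downsampling can reproduce fully connected networks [4] and approximate Sobolev functions on the sphere [5], but the rates for such functions deteriorate with the dimension. Mao, Shi and Zhou [2,3] showed that polynomial features remove this effect. Huang [1] carried their approach to the sphere. For targets

$$f\circ P=f(P_1,\dots,P_{d^*}) \tag{1}$$

with spherical polynomials $P_\tau$ and a $\beta$-Hölder function $f$, the rate in [1] has exponent $\beta/d^*$.

These results are interpreted as automatic feature extraction, and that interpretation raises two questions. First, the weights in the proofs are computed from $P$. Can suitable features be found efficiently from the target alone? Second, the smoothness assumption concerns $f$, which is not observed. Is it enough that the target is smooth?

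Smoothness does not pass from the target to the outer function. Let $(a,b,c)=\sqrt d\,(x_1,x_2,x_3)$ and

$$P=(a^2,\ b^2,\ ab+tc),\qquad g=\sin\frac{P_3^2-P_1P_2}{t}=\sin(2abc+tc^2).$$

As $t\to0$, the targets stay uniformly smooth and the features stay uniformly linearly independent. However, the limit of $g$ is odd in $c$, while the limit of $P$ does not involve $c$. No equicontinuous family of outer functions can therefore approximate these targets through $P$.

For linear features in Gaussian space, the first question is well understood. Gradients of a smoothed target reveal the relevant subspace, as shown by De, Mossel and Neeman [7] and by Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [6]; see also [8]. These are the results closest to ours.

For nonlinear features, the published guarantees that we know need further structure. Wang, Nichani and Lee [9] treat one feature from a restricted class. Fu, Wang, Nichani and Lee [10] treat quadratic features of small operator norm on the sphere, with a nondegenerate polynomial outer function. Intersections of quadratic threshold functions are studied in [11]. The gradient-based error bounds of [12] depend on a Poincaré constant of the level sets of the features.

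We answer both questions for every fixed degree, assuming only that the target is bounded and has some Sobolev smoothness. The outer function is any Borel function with values in $[-1,1]$. The features need not be normalized or nondegenerate, and the target need not have the form (1) exactly.

- Theorem 1 shows that regularity of the outer function is obtained by refining the features. The number of refined features depends only on $d^*$ and $q$.
- Theorem 2 extracts from values of the target one small linear space that contains nearly optimal features for all outer functions at once. Its cost is polynomial in $d$, $1/\epsilon$ and $d^*$.
- Theorem 3 gives the resulting DCNNs and shows that the dependence of the number of values on $d$ is optimal.

Errors are measured in $L_2$, whereas [1–3] use the uniform norm. Our algorithm chooses its sample points, whereas [9,10] use gradient descent on random samples.

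Decompositions of Gaussian polynomials into better-behaved ones are due to Kane [13] and to De and Servedio [14]. Their sizes depend on the accuracy, and the known bounds grow very quickly. We ask less of the pieces and treat one degree at a time, which gives polynomial bounds. Other borrowed tools are credited where they appear.

## 2. Preliminaries

Throughout, $d\ge3$, $q,d^*\ge1$, $0<\beta\le1$, $L\ge1$ and $0<\epsilon\le1$. The letter $C$ denotes a constant that depends only on $q$ and may change from line to line. We write $\|\cdot\|$ for $L_2$ norms, $|\cdot|$ for Euclidean norms of vectors and tensors, and $\operatorname{clip}$ for truncation to $[-1,1]$.

### 2.1. Deep Convolutional Neural Networks with Downsampling

We use the networks of [1, Definition 1]. A layer applies a one-channel convolution, subtracts a bias and applies the ReLU. At selected layers only equally spaced entries are kept. The output is a linear combination of the last layer.

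We need one fact [4, Theorem 2]. On a compact domain, a fully connected ReLU network with widths $n_0=d,n_1,\dots,n_l\ge2$ is reproduced exactly by such a DCNN with filter length $2$ and at most $8\sum_i n_{i-1}n_i$ free parameters.

### 2.2. Spherical Harmonics and the Sobolev Class

The sphere carries its uniform probability measure, and $\Pi_j$ is the space of spherical polynomials of degree at most $j$. Let $\mathrm{Proj}_n$ be the projection onto the harmonics of degree $n$, on which $-\Delta_0$ has eigenvalue $\lambda_n=n(n+d-2)$ [20].

**Definition 1.** The class $\mathcal G(\beta,L)$ consists of the Borel functions $g:\mathbb S^{d-1}\to[-1,1]$ with

$$\sum_{n\ge1}(\lambda_n/d)^\beta\,\|\mathrm{Proj}_ng\|^2\le L^2 .$$

It contains every $[-1,1]$-valued function whose $W^\beta_\infty$ norm in the sense of [1] is at most $Ld^{\beta/2}$. Without the division by $d$, its members would be nearly constant in high dimension. For a $1$-Lipschitz $f$ and $P\in\Pi_q^{d^*}$,

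$$d^{-1}\|\nabla(f\circ P)\|^2\le q^2\sum_\tau\|P_\tau\|^2. \tag{2}$$

### 2.3. Gaussian Tools

Let $x$ be a standard Gaussian vector in $\mathbb R^d$. We regard a function on the sphere as a function of $x/|x|$, which preserves its norm. We put $G(x)=g(x/|x|)$ and $N=|x|^2$.

Let $\mathcal P_j$ be the polynomials on $\mathbb R^d$ of degree at most $j$, and let $J_j$ be the projection onto $\mathcal C_j=\mathcal P_j\ominus\mathcal P_{j-1}$. For a tensor $w$ of order $j$, put $I_j(w)=J_j\langle w,x^{\otimes j}\rangle$. If $w$ is symmetric and $W=I_j(w)$, then $\|W\|^2=j!|w|^2$, and we write $\partial_WF=\langle w,\nabla^jF\rangle$. For $F\in\mathcal P_j$ this is the constant $\langle W,F\rangle$.

We use the following standard facts [19].

* For $F\in\mathcal P_j$ and $p\ge2$, we have $\|\nabla F\|^2\le j\|F\|^2$ and $\|F\|_{L_p}\le(p-1)^{j/2}\|F\|$ (hypercontractivity).
* For $W\in\mathcal C_j$, we have $\mathbb E[WF]=j^{-1}\mathbb E[\nabla W\cdot\nabla F]$.
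* Integration by parts gives $|\mathbb E[Z\cdot\nabla F]|\le\|F\|(\|Z\|+\|\nabla Z\|)$ for smooth vector fields $Z$.
* If $|\varphi|\le1$ and $\zeta$ is standard Gaussian, then $y\mapsto\mathbb E\varphi(y+\zeta)$ is smooth and $1$-Lipschitz, and its Hessian has operator norm at most $2$.
* For symmetric $w$ and $y$, with $\otimes_b$ denoting contraction of $b$ indices, the product formula gives

$$\frac1j\nabla I_j(w)\cdot\nabla I_n(y)=\sum_{b=1}^{\min(j,n)}\binom{j-1}{b-1}\frac{n!}{(n-b)!}\,I_{j+n-2b}(w\otimes_by). \tag{3}$$

We also use an *averaging principle*. If $|X|\le4$, $Y\ge0$, $\mathbb EY\le B$ and $0<\eta\le1$, then some outcome has $X\le\mathbb EX+\eta$ and $Y\le9B/\eta$. Indeed, take an outcome where $X+\eta Y/B$ is at most its mean.

A *weighted list* is a finite list of polynomials, each with a weight in $\{1,\dots,q\}$ that is at least its degree. The weighted degree of a monomial in its members is the sum of the weights of the factors.

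Finally, with $C_0\ge2$ large and depending only on $q$, fix

$$\eta=\epsilon^2/C_0,\qquad \nu=\Big(\frac{\eta}{5L}\Big)^{1/\beta},\qquad\rho=\sqrt{1-\nu^2},\qquad M=\lceil2d^*/\nu\rceil .$$

Let $u(x)=\mathbb E_zG(\rho x+\nu z)$, with $z$ standard Gaussian. Then $|u|\le1$, $|\nabla u|\le1/\nu$, $J_nu=\rho^nJ_nG$, and

$$\partial_Wu(x)=(\rho/\nu)^j\,\mathbb E_z[G(\rho x+\nu z)W(z)],\qquad W\in\mathcal C_j. \tag{4}$$

**Lemma 1.** If $g\in\mathcal G(\beta,L)$, then $\|G-u\|\le\eta$.

**Proof.** Let $\theta$ and $\theta'$ be the directions of $x$ and $\rho x+\nu z$. Then $|\theta-\theta'|\le2\nu|z|/(\rho|x|)$, so $\mathbb E(1-\theta\cdot\theta')\le8\nu^2$. The Gegenbauer polynomial $c_n$ normalized by $c_n(1)=1$ satisfies $1-c_n(t)\le\min\{2,\lambda_n(1-t)/(d-1)\}$. Jensen's inequality and the Funk–Hecke formula give

$$\|G-u\|^2\le\mathbb E|g(\theta)-g(\theta')|^2=2\sum_n\big(1-\mathbb Ec_n(\theta\cdot\theta')\big)\|\mathrm{Proj}_ng\|^2\le24L^2\nu^{2\beta}\le\eta^2.\qquad\square$$

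## 3. Approximating Functions with Unknown Features on the Sphere

In the theorems,

$$m_*=(4q^2d^*)^{2^{q-1}},\qquad K=(2d^*L/\epsilon)^{C/\beta},$$

where $C$ depends only on $q$ and may differ between theorems. Neither number depends on $d$. Note that $m_*\le M^C$ and that every power $M^C$ is bounded by such a $K$.

**Theorem 1.** Let $g\in\mathcal G(\beta,L)$ and $P\in\Pi_q^{d^*}$, and let $f:\mathbb R^{d^*}\to[-1,1]$ be Borel. There are $m\le m_*$ polynomials $Q_1,\dots,Q_m\in\Pi_q$ with $\|Q_i\|\le K$, and a $1$-Lipschitz function $\phi:\mathbb R^m\to[-1,1]$, such that

$$\|g-\phi\circ Q\|\le\|g-f\circ P\|+\epsilon .$$

### 3.1. Proof of Theorem 1

We shall write $P=H(Q)$ in such a way that adding noise to $Q$ hardly changes the law of $P$ in total variation. The noise then smooths $f\circ H$.

Three lemmas are needed. The first is a vector-valued form of estimates of Kane [15] and of Kelley and Meka [16].

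**Lemma 2.** Let $\Omega\not\equiv0$ be a polynomial map of degree at most $p$ from $\mathbb R^d$ to a Euclidean space, where $p\ge1$. Outside a set of Gaussian measure $Cp^3/t$, we have $\Omega\ne0$ and $|\nabla^a\Omega|\le t^a|\Omega|$ for all $a\ge1$.

**Proof.** First let $F$ be a scalar polynomial of degree at most $p$, and put $h(\theta)=F(x\cos\theta+z\sin\theta)$. For each $\theta$, the pair $(h,h')$ has the law of $(F(x),z\cdot\nabla F(x))$. If $h\not\equiv0$, factorization gives $|h'/h|\le p+\sum_l|e^{i\theta}-z_l|^{-1}$ with at most $2p$ roots $z_l$. So $|h'|>t|h|$ on a set of angles of measure at most $Cp^2/t$, and

$$\Pr\{|z\cdot\nabla F(x)|>t|F(x)|\}\le Cp^2/t .$$

Now take $F=\zeta\cdot\Omega$ with $\zeta$ standard Gaussian. For fixed $x$, the Paley–Zygmund inequality shows that, with probability at least $1/20$ over $(\zeta,z)$, both $|z\cdot\nabla F|\ge|\nabla\Omega|/2$ and $|F|\le3|\Omega|$ hold. Hence $\Pr\{|\nabla\Omega|>t|\Omega|\}\le Cp^2/t$. Apply this to $\Omega,\nabla\Omega,\dots,\nabla^{p-1}\Omega$. $\square$

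Write $d_{TV}(X,Y)=\sup|\mathbb E\varphi(X)-\mathbb E\varphi(Y)|$, the supremum being over Borel $\varphi$ with $|\varphi|\le1$. Smooth compactly supported $\varphi$ give the same supremum.

The next lemma uses Malliavin's integration by parts, which is applied to nondegenerate polynomial maps in [18]. We need it in a single direction, for maps that may be degenerate.

**Lemma 3.** Let $\mathbf R\in\mathcal P_{q+1}^n$, $\ell\in\mathbb R^n$ and $0<\tau<1$. Suppose that, outside a set of measure $\tau$, the equation $\nabla\mathbf R(x)X=\ell$ has a solution with $|X|\le1$. Let $U$ be a smooth vector function with $\|\nabla U\|<\infty$, and let $\zeta$ be an independent standard Gaussian vector. Then for all real $s$,

$$d_{TV}\big((U+\zeta,\mathbf R),\,(U+\zeta,\mathbf R+s\ell)\big)\le4\tau+C\big(n^3/\tau+\|\nabla U\|\big)|s| .$$

**Proof.** Assume $\ell\neq0$, and let $r$ be the maximal rank of the Jacobian $\nabla\mathbf R$. Choose $r$ rows, forming a matrix $A$, with $h=\det(AA^T)\not\equiv0$. Let $\ell'$ be the corresponding part of $\ell$, and put $Y=A^T\operatorname{adj}(AA^T)\ell'$.

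Where $h\ne0$ and the equation is solvable, $Y/h$ is its solution of least norm. So $|Y|\le h$ outside a set of measure $\tau$. Also, the polynomial identity $\nabla\mathbf R\,Y=h\ell$ holds on a set of positive measure, and hence everywhere.

The map $\Omega=(h,Y)$ has degree at most $Cn$. Apply Lemma 2 with $t=Cn^3/\tau$, so that its exceptional set has measure at most $\tau$. The vector $v=((2t)^{-a}\nabla^a\Omega)_{a\ge0}$ never vanishes and satisfies $|\nabla v|\le2t|v|$ everywhere. Thus $\Omega/|v|$ is bounded by $1$ and its gradient by $2t$. Outside a set of measure $2\tau$ we have $|v|^2\le\frac43|\Omega|^2\le\frac83h^2$, so $h/|v|\ge\frac12$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ below $\frac14$ and to $1$ above $\frac12$. Put $\chi=\psi(h/|v|)$ and $Z=\chi Y/h$. Then $Z$ is smooth and

$$\mathbb E(1-\chi)\le2\tau,\qquad|Z|\le4,\qquad|\nabla Z|\le Ct,\qquad\nabla\mathbf R\,Z=\chi\ell .$$

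For a smooth test function $\varphi$, let $\Theta(w,y)=\mathbb E\varphi(w+\zeta,y)$ and $F_s=\Theta(U,\mathbf R+s\ell)$. The chain rule gives

$$\chi\,\partial_sF_s=Z\cdot\nabla F_s-\nabla_w\Theta\cdot(\nabla U\,Z).$$

Since $|\Theta|\le1$ and $|\nabla_w\Theta|\le1$, we get $|\partial_s\mathbb E[\chi F_s]|\le Ct+4\|\nabla U\|$. Finally, $|\mathbb E[(1-\chi)(F_s-F_0)]|\le4\tau$. $\square$

The third lemma is the main step. It splits a polynomial map into products of lower-degree polynomials and a bounded part, which points only in directions covered by Lemma 3. The idea of producing such products by differentiating a rational projection comes from Cohen and Moshkovitz [17]. Here the remainder must also be controlled in norm.

**Lemma 4.** Let $1\le j\le q$, $R\in\mathcal P_j^p$, $F\in\mathcal P_{j-1}^{p'}$, $n=p+p'<d$ and $0<\tau<1$. Put $\mathbf R=(R,F,N)$. Then

$$R=\sum_iQ_i\ell_i+S(B)+N\ell_0, \tag{5}$$

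where the sum has at most $p$ terms, $\ell_0,\ell_i\in\mathbb R^p$, and:

1. $Q_i\in\mathcal P_j$ and $\|Q_i\|\le(2n/\tau)^C$;
2. $B$ is a weighted list of at most $4qnp$ polynomials with weights below $j$, and $S$ is a polynomial map of weighted degree at most $j$;
3. outside a set of measure $\tau$, for each $i$ in the sum, the equation $\nabla\mathbf R(x)X=(\ell_i,0,0)$ has a solution with $|X|\le1$.

**Proof.** For $\alpha\in\mathbb R^p$, let $|\alpha|_x$ be the distance from $\nabla(\alpha\cdot R)(x)$ to the span of the gradients of $F_1,\dots,F_{p'},N$ at $x$.

Let $r\le n+1$ be the maximal rank of $\nabla\mathbf R$, and let $\omega\not\equiv0$ be the exterior product of $r$ of its rows. By Lemma 2, with $t=Cn^3/\tau$, there is a compact set $E$ of measure at least $1-\tau/2$ on which $\omega\ne0$ and $|\nabla^a\omega|\le t^a|\omega|$ for all $a$.

*Step 1: splitting one polynomial.* We claim, after shrinking $E$ when $j=1$, that for $x\in E$ and $\alpha\in\mathbb R^p$,

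$$\alpha\cdot R=Q+\sum_{l\le(j-1)r}B_lB_l'+B_0+cN,\qquad\|Q\|\le(2n/\tau)^C|\alpha|_x. \tag{6}$$

Here $Q\in\mathcal P_j$, $B_0\in\mathcal P_{j-1}$, $c\in\mathbb R$, and $B_l,B_l'$ are forms of positive degrees with sum $j$.

Let $j\ge2$. Where $\omega\ne0$, the orthogonal projection $\pi$ onto the row space of $\nabla\mathbf R$ is given by

$$\langle\pi v,v'\rangle=\langle\iota_v\omega,\iota_{v'}\omega\rangle/|\omega|^2,$$

with $\iota$ the interior product. Every $r$-vector $\omega'$ satisfies $\sum_i|\iota_{v_i}\omega'|^2=r|\omega'|^2$ for an orthonormal basis $(v_i)$ of $\mathbb R^d$. Leibniz's rule therefore gives $|\nabla^a\pi(x)|\le Cnt^a$ for $x\in E$ and $1\le a\le q$.

Choose $A=\alpha\cdot R+\alpha'\cdot F+\alpha_0N$ with $|\nabla A(x)|=|\alpha|_x$. It has degree at most $j$, and $\nabla A=\pi\nabla A$ near $x$. For small $z$ this can be rewritten as

$$\nabla A(x+z)=T(z)\,\pi(x)\nabla A(x+z),\qquad T(z)=\big(I-\pi(x+z)+\pi(x)\big)^{-1}. \tag{7}$$

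Let $T_a(z)$ and $V_a(z)$ be the homogeneous Taylor terms of degree $a$ of $T(z)$ and $\nabla A(x+z)$. By the Neumann series, the coefficient tensor of $T_a$ has norm at most $C(nt)^a$ for $1\le a\le q$.

Let $e_1,\dots,e_r$ be an orthonormal basis of the range of $\pi(x)$, and let $A^{[j]}$ be the homogeneous part of $A$ of degree $j$. Euler's identity and the terms of degree $j-1$ in (7) give

$$jA^{[j]}(z)=z\cdot V_{j-1}(z)=z\cdot T_{j-1}(z)\nabla A(x)+\sum_{a=0}^{j-2}\sum_{l=1}^r\big[z\cdot T_a(z)e_l\big]\big[e_l\cdot V_{j-1-a}(z)\big].$$

The first term on the right equals $j\langle w,z^{\otimes j}\rangle$, with $w$ symmetric and $|w|\le C(nt)^{j-1}|\alpha|_x$. Take $Q=I_j(w)$ and collect all terms of degree below $j$ in $B_0$. This proves (6).

Now let $j=1$. The gradients of the components of $R$ span a fixed space $V$ of dimension at most $n<d$. If $\alpha\cdot R$ has gradient $v$, then $|\alpha|_x\ge|v|\operatorname{dist}(x,V)/|x|$. For a unit vector $e\perp V$,

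$$|x|/\operatorname{dist}(x,V)\le1+|x_V|/|e\cdot x|,$$

where $x_V$ is the projection of $x$ onto $V$. The last ratio exceeds $2\sqrt n/\tau$ with probability at most $\tau/2$. Remove the open set $\{|x_V|>2\sqrt n\,|e\cdot x|/\tau\}$ from $E$, and take $Q=I_1(v)$.

*Step 2: one basis for all points.* Let $V_0\subset\mathbb R^p$ be spanned by the vectors $\alpha$ with $|\alpha|_x=0$ for some $x\in E$. Choose a basis $\alpha_1,\dots,\alpha_{p_0}$ of $V_0$ among them.

Consider the set $\{\alpha:|\alpha|_x\le1\text{ for some }x\in E\}$. Its image in $\mathbb R^p/V_0$ spans that space. The image is also compact. Indeed, it is represented by the first $p$ coordinates of the vectors $(\nabla\mathbf R(x)^T)^+v$ with $x\in E$ and $|v|\le1$, and the pseudoinverse is continuous on $E$, where the rank is constant.

As in Auerbach's lemma, choose $\alpha_{p_0+1},\dots,\alpha_p$ in this set to maximize $|\det(\alpha_1,\dots,\alpha_p)|$. Let $\ell_1,\dots,\ell_p$ be the dual basis. Cramer's rule shows that, for $i>p_0$, $x\in E$ and all $(\alpha,\alpha',\alpha_0)$,

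$$|\ell_i\cdot\alpha|\le|\alpha|_x\le|\nabla\mathbf R(x)^T(\alpha,\alpha',\alpha_0)| .$$

By duality this is assertion 3.

Finally, write $R=\sum_i(\alpha_i\cdot R)\ell_i$ and apply (6) to each $\alpha_i$ at its own point of $E$. For $i\le p_0$ we get $Q_i=0$, and for $i>p_0$ we get assertion 1. Each $\alpha_i$ contributes at most $2(j-1)(n+1)+1\le4qn$ polynomials to $B$. When $j=1$, the list $B$ is empty and $S$ is constant. $\square$

**Proposition 1.** Let $d>m_*$, and let $g,f,P$ be as in Theorem 1. There are a weighted list $Q$ of at most $m_*$ spherical polynomials with $\|Q_i\|\le M^C$, and a polynomial map $H$ of weighted degree at most $q$, such that $P=H(Q)$ and

$$\mathbb E_\zeta\big\|g-f(H(Q+\zeta))\big\|^2\le\|g-f\circ P\|^2+C\eta, \tag{8}$$

where $\zeta$ is standard Gaussian.

**Proof.** Write $P=\sum_{i=0}^qP^{[i]}$ with $P^{[i]}$ homogeneous of degree $i$, so that $P(x/|x|)=\sum_iN^{-i/2}P^{[i]}(x)$. For $j=q,\dots,0$ we construct identities

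$$P(x/|x|)=H_j(Q^{(j)},R^{(j)};N).$$

Here $Q^{(j)}$ is a weighted list with norms at most $M^C$, and $R^{(j)}$ is a weighted list of $n_j$ polynomials with weights at most $j$. The map $H_j$ is a polynomial of weighted degree at most $q$ whose coefficients are Borel functions of $N$.

Initially $Q^{(q)}$ is empty and $R^{(q)}$ consists of the components of $P^{[1]},\dots,P^{[q]}$, so $n_q\le qd^*$. The step below gives $n_{j-1}\le4qn_j^2$ and adds at most $n_j$ members to $Q^{(j)}$. Hence $4qn_j\le m_*$ for $j\ge1$, and all lists have at most $m_*$ members.

With independent standard Gaussian $\zeta_0$ and $\zeta$, put

$$\Xi_j=\big(u/\eta+\zeta_0,\ H_j(Q^{(j)}+\zeta,R^{(j)};N)\big).$$

Split $R^{(j)}$ into the members $R$ of weight $j$ and the others $F$. If $R$ is empty, nothing needs to change. Otherwise apply Lemma 4 with $\tau=\eta/m_*$. Append the $Q_i/s$, with weight $j$, to $Q^{(j)}$, where $s>0$ is chosen below. Put $R^{(j-1)}=(F,B)$, and obtain $H_{j-1}$ by substituting (5).

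Let $U=(u/\eta,Q^{(j)})$, so that $\|\nabla U\|\le M^C$. Then $\Xi_j$ is a Borel function of $(U+(\zeta_0,\zeta),R,F,N)$. The vector $\Xi_{j-1}$ is the same function with $R$ replaced by $R+s\sum_i\zeta_i'\ell_i$, where the $\zeta_i'$ are new Gaussian variables. Condition on them and apply Lemma 3 to one translation at a time. This gives

$$d_{TV}(\Xi_j,\Xi_{j-1})\le m_*(4\tau+M^Cs)\le5\eta$$

when $1/s$ is a sufficiently large power of $M$. The new norms are again at most $M^C$, which completes the step.

Thus $d_{TV}(\Xi_q,\Xi_0)\le5q\eta$, and $R^{(0)}$ is empty. Use the test function $(w,y)\mapsto(\operatorname{clip}(\eta w)-f(y))^2$. Lemma 1 gives $\|\operatorname{clip}(u+\eta\zeta_0)-G\|\le2\eta$, so

$$\mathbb E\big(G-f(H_0(Q^{(0)}+\zeta;N))\big)^2\le\|g-f\circ P\|^2+C\eta .$$

The radius $|x|$ is independent of the direction. By the averaging principle, we may fix a radius $r$ at which this bound holds with one more $\eta$ and $\sum_i\|Q^{(0)}_i(r\,\cdot)\|^2\le M^C$. Take $Q(\theta)=Q^{(0)}(r\theta)$ and $H=H_0(\,\cdot\,;r^2)$. $\square$

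**Proof of Theorem 1.** If $d>m_*$, put $\phi(y)=\mathbb E_\zeta f(H(y+\zeta))$. This function is $1$-Lipschitz, and Jensen's inequality and (8) give the claim when $C_0$ is large.

If $d\le m_*$, Lemma 1 and the averaging principle give a radius with $r^2\le9d/\eta$ and $\|g-u(r\,\cdot)\|^2\le2\eta$. Take $Q(\theta)=r\theta/\nu$ and $\phi(y)=u(\nu y)$. $\square$

**Remark 1.** Some smoothness of $g$ is necessary. The functions $\operatorname{sign}\sin(tx_1)$ have one linear feature and tend weakly to zero as $t\to\infty$. They therefore stay away from any compact class, such as the functions $\phi\circ Q$ with given $m_*$ and $K$.

### 3.2. Extracting the Features from Values of the Target

We count real arithmetic operations, square roots and Gaussian samples at unit cost.

**Theorem 2.** There is a randomized algorithm with input $d,d^*,q,\beta,L,\epsilon$ that has the following properties. It evaluates $g\in\mathcal G(\beta,L)$ at no more than $d^qK$ points, chosen independently of $g$, and performs at most $d^{2q}K$ operations. It returns at most $K$ polynomials, spanning a space $\mathcal A\subset\Pi_q$. With probability at least $9/10$, the following hold simultaneously for all Borel $f:\mathbb R^{d^*}\to[-1,1]$ and all $P\in\Pi_q^{d^*}$.

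(i) There is $\tilde P\in\mathcal A^{d^*}$ with $\|g-f\circ\tilde P\|\le\|g-f\circ P\|+\epsilon$.

(ii) The conclusion of Theorem 1 holds with $Q_1,\dots,Q_m\in\mathcal A$.

In (i), the outer function, the number of features and the degree bound are all unchanged. We do not assert that $\tilde P$ is close to $P$, which the target need not determine.

**The algorithm.** For a smooth $F$ and $y\in\mathbb R^d$, define the Taylor term

$$T_{j,y}F=I_j(\nabla^jF(y))/j!\in\mathcal C_j,\qquad\text{so that}\qquad\langle T_{j,y}F,W\rangle=\partial_WF(y)\quad(W\in\mathcal C_j).$$

Let $C_1$ and $a$ be large integers depending only on $q$, and put

$$M_q=M^{C_1},\qquad p_j=M_j^a,\qquad M_{j-1}=p_j^a,\qquad\delta_j=p_j^{-1/8}.$$

If $d\le M_q^6$, return all monomials of degree at most $q$. Otherwise, for $j=q,\dots,1$, proceed as follows.

1. Let $\mathcal E_j=\{u\}\cup\mathcal D_{j+1}\cup\dots\cup\mathcal D_q$, and draw $p_j$ independent Gaussian points $y_l$.
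2. Let $\mathcal D_j$ consist of the $T_{j,y_l}F$ with $F\in\mathcal E_j$ and $l\le p_j$. For a polynomial $F$ they are computed exactly. For $F=u$ they are replaced by estimates: the coefficients in the orthonormal Hermite basis of $\mathcal C_j$ are computed from (4), averaging over $d^qp_j^3$ independent samples of $z$.

Give weight $j$ to every homogeneous component of a member of $\mathcal D_j$. Return all products of these components of total weight at most $q$, including the empty product, restricted to the sphere.

**Lemma 5.** If $a$ is large, then with probability at least $9/10$ the following holds for every $j$. The list $\mathcal D_j$ has at most $M_jp_j$ members, each of norm at most $p_j$. If $W\in\mathcal C_j$, $\|W\|=1$ and $|\langle W,D\rangle|\le\delta_j$ for all $D\in\mathcal D_j$, then

$$\|\partial_WF\|\le3\delta_j\qquad\text{for all }F\in\mathcal E_j. \tag{9}$$

**Proof.** Condition on success at the higher levels. Then $\mathcal E_j$ has at most $M_j$ members, each of norm at most $M_j$. Hypercontractivity and (4) give $\mathbb E_y\|T_{j,y}F\|^4\le M_j^C$ for $F\in\mathcal E_j$.

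Let $\Gamma_F=\mathbb E_y[T_{j,y}F\otimes T_{j,y}F]$, and let $\hat\Gamma_F$ be the corresponding average of the exact terms over the $y_l$. In the Hilbert–Schmidt norm, $\mathbb E|\hat\Gamma_F-\Gamma_F|^2\le M_j^C/p_j$. Since $\dim\mathcal C_j\le d^q$, each estimate of $T_{j,y_l}u$ has mean square error at most $\nu^{-2q}p_j^{-3}$.

By Markov's inequality, except with probability $M_j^Cp_j^{-1/2}\le1/M_j$, three bounds hold. All $|\hat\Gamma_F-\Gamma_F|$ are at most $\delta_j^2$, all estimation errors are at most $\delta_j$, and all members of $\mathcal D_j$ have norm at most $p_j$. In that case

$$\|\partial_WF\|^2=\langle W,\Gamma_FW\rangle\le(2\delta_j)^2+\delta_j^2 .$$

Finally, $\sum_j1/M_j\le1/10$ because $M\ge20$. $\square$

From now on we assume this event. The *atoms* of level $j$ are the members of $\mathcal D_j$ and the polynomials $J_j(BB')$ with $B\in\mathcal C_b$, $B'\in\mathcal C_{j-b}$, $0<b<j$ and $\|B\|,\|B'\|\le1$. A unit vector $W\in\mathcal C_j$ is *negligible* if $|\langle W,A\rangle|\le\delta_j$ for every atom $A$.

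**Lemma 6.** Let $W\in\mathcal C_j$ be negligible. Let $Y=u$, or let $Y\in\mathcal P_q$ with $\|Y\|\le M_j$. Then

$$\big\|j^{-1}\nabla W\cdot\nabla Y-\partial_WY\big\|\le M_j^C\delta_j .$$

**Proof.** Write $W=I_j(w)$ and $Y=\sum_nI_n(y_n)$ with symmetric tensors. We have $\langle W,I_b(v)I_{j-b}(v')\rangle=j!\langle w,v\otimes v'\rangle$. So for $0<b<j$, the tensor $w$, viewed as a matrix with $b$ row indices, has operator norm at most $\delta_j$. Hence $|w\otimes_by_n|\le\delta_j|y_n|$.

In (3), the terms with $b=j$ sum to $\partial_WY$. For fixed $b<j$, the terms with different $n$ are orthogonal, and the $n$th has squared norm at most

$$C\Big(\frac{n!}{(n-b)!}\Big)^2(j+n-2b)!\,\delta_j^2|y_n|^2\le C\delta_j^2(n+j)^j\|J_nY\|^2 .$$

Sum over $n$. For $Y=u$, use $(n+j)^j\rho^{2n}\le C\nu^{-2j}$. $\square$

Fix $e_1,\dots,e_m\in\{1,\dots,q\}$. A *representation of level $j$* of a polynomial map $Q:\mathbb R^d\to\mathbb R^m$ is an identity $Q=S(R)$ with the following properties.

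* $R$ is a weighted list of at most $M_j$ polynomials, each of norm at most $M_j$.
* Each member of weight $b>j$ belongs to $\mathcal D_b$.
* The $i$th component of the polynomial map $S$ has weighted degree at most $e_i$, and the absolute values of all coefficients of $S$ sum to at most $M_j$.

The next lemma lowers the level. Negligible directions behave like independent Gaussian variables, by the Malliavin–Stein interpolation [19] that also underlies [14]. We remove them one at a time.

**Lemma 7.** Let $1\le j\le q$, and let $\Psi:\mathbb R^{1+m}\to\mathbb R$ be smooth, with $|\Psi|$, $|\nabla\Psi|$ and the operator norm of $\nabla^2\Psi$ at most $1$. If $a$ is large and $Q$ has a representation of level $j$, then some $Q'$ has a representation of level $j-1$ and

$$\mathbb E\Psi(u,Q')\le\mathbb E\Psi(u,Q)+1/M_j .$$

**Proof.** Put $\Phi(t,y)=\Psi(t,S(y))$. Its derivatives of orders one and two are bounded by $M_j^C(1+|y|)^{2q}$. Let $\kappa=M_j^{-a'}$. We choose $a'$ first and then $a$; the constants $C$ below depend on neither. For each $R_i$ of weight $j$, write $R_i=U_i+V_i$ with $U_i=J_jR_i$.

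*Step 1: removing negligible directions.* Suppose that some negligible $W$ has $|\langle U_i,W\rangle|>\kappa$ for some $i$. Put $c_i=\langle U_i,W\rangle$ for all members of weight $j$, and $c_i=0$ for the others. With a new independent standard Gaussian variable $\xi$, replace $U_i$ by $U_i-c_iW$ and $V_i$ by $V_i+c_i\xi$.

This preserves the norm of $R_i$, taken over $x$ and all the new variables. It lowers $\sum_i\|U_i\|^2$ by more than $\kappa^2$. We repeat it as long as possible, which is at most $M_j^3\kappa^{-2}$ times.

To bound the effect of one replacement, let $Y=(u,R-cW)$ and $\Theta(t,y_0,y)=\Phi(y_0,y+tc)$. Integration by parts in $x$ and $\xi$ gives

$$\frac{d}{d\theta}\mathbb E\Theta(W\sin\theta+\xi\cos\theta,Y)=\sin\theta\cos\theta\;\mathbb E\Big[\Theta_{tt}\Big(\frac{|\nabla W|^2}j-1\Big)\Big]+\cos\theta\sum_i\mathbb E\Big[\Theta_{ty_i}\frac{\nabla W\cdot\nabla Y_i}j\Big].$$

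The derivatives of $\Theta$ that appear have norms at most $M_j^C$, by hypercontractivity. We have $\partial_WW=1$, and $\partial_WY_i=0$ for members of weight at most $j$. The remaining components of $Y$ lie in $\mathcal E_j$ and satisfy (9). The earlier variables $\xi$ enter additively and do not affect gradients in $x$.

By Lemma 6, the right side is at most $M_j^C\delta_j$ in absolute value. All replacements together therefore change $\mathbb E\Phi(u,R)$ by at most $M_j^C\kappa^{-2}\delta_j$.

*Step 2: approximating by atoms.* Let $\mathcal K$ be the convex hull of the atoms and their negatives, which is compact. Let $U_i'$ be the point of $(M_j/\delta_j)\mathcal K$ nearest to the final $U_i$. If $\|U_i-U_i'\|>\kappa$, the unit vector $W$ in the direction of $U_i-U_i'$ satisfies

$$M_j\ge\langle W,U_i\rangle=\|U_i-U_i'\|+\frac{M_j}{\delta_j}\max_A|\langle W,A\rangle| .$$

Then $W$ is negligible and $\langle W,U_i\rangle>\kappa$, so Step 1 would not have stopped. Hence $\|U_i-U_i'\|\le\kappa$.

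Atoms have norm at most $p_j$. By Maurey's sampling argument, $U_i'$ is within $\kappa$ of $M_j/\delta_j$ times an average of $\lceil(M_jp_j/(\delta_j\kappa))^2\rceil$ signed atoms. Replacing each $U_i$ by this combination changes $\mathbb E\Phi(u,R)$ by at most $M_j^C\kappa$.

*Step 3: the new representation.* By the averaging principle, fix the variables $\xi$ so that the expectation over $x$ exceeds the full expectation by at most $\kappa$, and the sum of their squares is at most $9M_j^3\kappa^{-3}$. Each $V_i$ is now in $\mathcal P_{j-1}$.

Each product atom equals $BB'-B''$, with $B''\in\mathcal P_{j-1}$ and $\|B''\|\le C$. So every member of weight $j$ has become a polynomial of weighted degree at most $j$ in members of $\mathcal D_j$ and polynomials of lower weight. For $j=1$ there are no product atoms and the $V_i$ are constants. Substitute these expressions in $S$ to obtain $Q'$.

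The total increase is at most $M_j^C(\kappa+\kappa^{-2}\delta_j)$. Choose $a'$, and then $a\ge a'$, to make it at most $1/M_j$. Since $M_j$, $1/\kappa$ and $1/\delta_j$ are at most $p_j$, the length, norms and coefficient sum of the new representation are at most $p_j^C$. This is at most $M_{j-1}$ once $a\ge C$. $\square$

**Proof of Theorem 2.** All parameters of the algorithm are bounded by $M^C$. Evaluating the Hermite basis at a point, computing a Taylor term of a polynomial, and expanding one of the output products each take $Cd^q$ operations. This gives the stated costs.

If $d\le M_q^6$, then $\mathcal A=\Pi_q$, so (i) is trivial and (ii) is Theorem 1. Let $d>M_q^6$, and assume the event of Lemma 5, which does not involve $f$ or $P$. Take $Q$ and $H$ from Proposition 1, with weights $e_1,\dots,e_m$. We choose $C_1$ so that $m_*$ and all $\|Q_i\|$ are at most $M_q$.

For $Z:\mathbb R^d\to\mathbb R^m$, define

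$$\mathcal L(Z)=\mathbb E\big(G-f(H(Z+\zeta))\big)^2=\mathbb E\big[G^2-2G\phi_1(Z)+\phi_2(Z)\big],$$

where $\phi_k(y)=\mathbb E[f(H(y+\zeta))^k]$. Let $\Psi(t,y)=\phi_2(y)-2\psi(t)\phi_1(y)$, where $\psi$ is a fixed smooth compactly supported function equal to $t$ on $[-1,1]$. Then $\Psi/C$ satisfies the hypothesis of Lemma 7. By Lemma 1, for every $Z$,

$$\big|\mathcal L(Z)-\|g\|^2-\mathbb E\Psi(u,Z)\big|\le2\eta. \tag{10}$$

Next we lift $Q$ to a polynomial map on $\mathbb R^d$. Put $t_n(x)=|x|^n/(\mathbb E|x|^{2n})^{1/2}$ and

$$Q_i^\uparrow(x)=\sum_{n\le e_i}t_n(x)\,(\mathrm{Proj}_nQ_i)(x/|x|)\in\mathcal P_{e_i}.$$

The Gaussian Poincaré inequality gives $\mathbb E(t_n-1)^2\le2\operatorname{Var}t_n\le2n^2/d$. So $\|Q_i^\uparrow\|=\|Q_i\|$ and $\|Q_i^\uparrow-Q_i\|\le CM_qd^{-1/2}$. It follows that $\mathcal L(Q^\uparrow)\le\mathcal L(Q)+C\eta$.

The map $Q^\uparrow$ has a representation of level $q$, with $S$ the identity. Apply Lemma 7 for $j=q,\dots,1$. By (8) and (10), the resulting map $\tilde Q$ of level $0$ satisfies

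$$\mathcal L(\tilde Q)\le\|g-f\circ P\|^2+C\eta .$$

Its $i$th component is a polynomial of weighted degree at most $e_i$ in members of $\mathcal D_1,\dots,\mathcal D_q$, and has norm at most $M_0^C$.

By the averaging principle, there is a radius $r$ such that $Q'(\theta)=\tilde Q(r\theta)$ satisfies $\|Q_i'\|\le K$ and, for large $C_0$,

$$\mathbb E_\zeta\|g-f(H(Q'+\zeta))\|^2\le\|g-f\circ P\|^2+\epsilon^2. \tag{11}$$

For $D\in\mathcal D_j$, the function $D(r\theta)$ is a linear combination of the homogeneous components of $D$. Hence $Q_i'$ has weighted degree at most $e_i$ in these components, and it lies in $\mathcal A$. Jensen's inequality in (11) gives (ii) with $\phi=\phi_1$.

Since $H$ has weighted degree at most $q$, we also have $H(Q'+\zeta)\in\mathcal A^{d^*}$ for every $\zeta$. Choosing a $\zeta$ at which the squared error in (11) is at most its mean gives (i). $\square$

Table 1 compares the assumptions with those of earlier work.

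**Table 1.** Assumptions for approximation through features.

| Work | Features | Outer function | Source of the features |
|---|---|---|---|
| [1,2] | polynomial, also smooth in [1] | Hölder | given |
| [6,7] | linear | bounded variation or surface area | chosen values |
| [10] | quadratic, small operator norm | nondegenerate polynomial | random values |
| Theorem 2 (Sobolev target) | all polynomials of fixed degree | bounded measurable | chosen values |

### 3.3. Approximation by DCNNs and a Lower Bound

Let $E(g)=\inf\|g-f\circ P\|$, the infimum being over $P\in\Pi_q^{d^*}$ and Borel $f:\mathbb R^{d^*}\to\mathbb R$. Clipping shows that it suffices to consider $|f|\le1$.

**Theorem 3.**

(a) From at most $d^qK+K^{m_*}$ values of $g\in\mathcal G(\beta,L)$, one can construct a downsampled DCNN with filter length $2$ and at most $d^CK+K^{m_*}$ free parameters. With probability at least $4/5$, its output $h$ satisfies

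$$\|g-h\|\le E(g)+\epsilon .$$

(b) There is $\epsilon_0=\epsilon_0(q)>0$ with the following property. Suppose that an adaptive randomized algorithm approximates every $g\in\mathcal G(\beta,1)$ of the form $\operatorname{clip}(P)$, $P\in\Pi_q$, to within $\epsilon_0$ with probability at least $2/3$. Then it uses more than $d^q/(2\,q!)$ values in the worst case.

**Proof.** (a) Let $K\ge2m_*/\epsilon$ and $\mathcal A$ be as in Theorem 2. Put $m=m_*$, adding zero features if necessary. Let $\{y_l\}$ be a grid of spacing $\epsilon/m$ covering the cube $[-2K\sqrt m/\epsilon,\,2K\sqrt m/\epsilon]^m$. Consider the functions

$$\operatorname{clip}\max_l\big(v_l-|Q-y_l|_1\big),\qquad v_l\in\epsilon\mathbb Z\cap[-1,1], \tag{12}$$

where $|\cdot|_1$ is the $\ell_1$ norm and $Q$ runs through an $\epsilon$-net of $\{Q\in\mathcal A^m:\|Q_i\|\le K\}$. The logarithm of their number is at most $K^{Cm}$.

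If $\phi$ is $1$-Lipschitz and $|v_l-\phi(y_l)|\le\epsilon$, then (12) is within $3\epsilon$ of $\phi\circ Q$ wherever $Q$ lies in the cube. By Chebyshev's inequality, $Q$ leaves the cube with probability at most $\epsilon^2$. So Theorem 2(ii) shows that one of the functions (12) has error at most $E(g)+C\epsilon$. By Hoeffding's inequality, least squares on $K^{Cm}$ uniformly random points selects a function with error at most $E(g)+C\epsilon$, with probability at least $9/10$.

As a function of $Q$, the expression (12) is a fully connected ReLU network with $K^{Cm}$ weights. It remains to approximate the $Q_i$.

The homogeneous harmonic extension of $\mathrm{Proj}_nQ_i$ has Gaussian norm at most $Cd^{n/2}K$, and this bounds the norm of its coefficient tensor. Thus $Q_i$ is a combination of monomials with coefficient sum at most $Cd^qK$. By polarization, each monomial is a combination of at most $2^q$ powers of linear forms with values in $[-q,q]$. Piecewise linear interpolation of these powers gives one ReLU layer of width $(dK)^C$ that approximates all $Q_i$ uniformly to within $\epsilon/m$.

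Join the two networks through a layer of width $2m$ that carries the positive and negative parts of these approximations. Then apply the fact in Section 2.1, rescale $\epsilon$ and enlarge $K$.

(b) Let $Y_1,\dots,Y_n$ be an orthonormal basis of $\Pi_q$, so that $n\ge d^q/q!$ and $\sum_iY_i^2\equiv n$. Put $P=sn^{-1/2}\sum_i\zeta_iY_i$, with independent standard Gaussian $\zeta_i$ and $0<s\le1/(10q)$. Each value of $P$ is Gaussian with variance $s^2$.

With probability at least $0.99$ we have $\|P\|\le1/q$, and then $\operatorname{clip}(P)\in\mathcal G(\beta,1)$ by (2) and Hölder's inequality. Since $|y-\operatorname{clip}y|\le y^2$, we also have $\|P-\operatorname{clip}(P)\|\le20s^2$ with probability at least $0.99$.

Suppose that the algorithm uses at most $n/2$ values, and reveal to it the values of $P$ itself. Given these values and its random seed, $P$ is Gaussian with covariance $s^2/n$ times a projection of rank at least $n/2$. A conditionally independent copy $P'$ therefore satisfies $\|P-P'\|\ge cs$ with probability at least $0.99$, where $c>0$ is absolute.

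The algorithm gives the same output for $P$ and $P'$, and it succeeds on both with probability at least $2\cdot0.66-1=0.32$. Hence $cs\le2\epsilon_0+40s^2$. This is false if $s$ is small and $\epsilon_0=cs/4$. $\square$

**Remark 2.** Part (a) adds to Theorem 2 a number of values that is independent of $d$. So part (b) shows that the exponent of $d$ in the number of values is optimal in both results.

**Remark 3.** The selection among the functions (12) is an exhaustive search. The number of candidates is bounded independently of $d$, but not polynomially in $1/\epsilon$. Our claim of polynomial time concerns the extraction in Theorem 2 only.

## 4. Conclusions

For a bounded Sobolev target on the sphere and features of fixed degree, approximation in $L_2$ through polynomial features needs neither a regular outer function nor knowledge of the features. Regularity is obtained by refining $d^*$ features into $\mathrm{poly}(d^*)$ features. A space containing nearly optimal features for all outer functions is built from iterated Taylor terms of the smoothed target, using a number of values with optimal dependence on $d$.

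The constants grow quickly with $q$, and we have not optimized them. The exponent $Cm_*/\beta$ of $1/\epsilon$ in Theorem 3 is free of $d$, but it exceeds the exponent $d^*/\beta$ available for Hölder outer functions. We do not know whether $d^*/\beta$ can be reached for measurable outer functions, uniformly in the features and the dimension.
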